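\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ANNs}{\mathbf{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\operatorname{id}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{A short proof of space-time error estimates for\\
deep neural network approximations of Euler schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
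\maketitle

\begin{abstract}
Grohs, Hornung, Jentzen, and Zimmermann showed that if the drift of a perturbed
differential equation is a rectified artificial neural network (ANN), then its
linearly interpolated Euler scheme can be approximated, jointly in time and
initial value, by an ANN whose size is polynomial in the dimension, the number
of steps, the size of the drift, and the logarithm of the reciprocal accuracy.
This article gives a short and self-contained proof of their theorem, with all
of its explicit constants. The proof has two ingredients: (i) a single
shift-and-add layer whose iterates approximate
$[-1,1]\times\R^d\ni(s,v)\mapsto sv\in\R^d$ on its whole unbounded domain, with
no use of the square function, and (ii) a single pass through the Euler scheme
with a running sum, which makes a calculus for parallelizations and sums of ANNs
unnecessary. The argument also sharpens the bounds. In particular, the number of
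parameters grows linearly in the number $N$ of time steps instead of like $N^6$.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Many approximation results for artificial neural networks (ANNs) and evolution
equations concern the solution at one fixed time. The main result of Grohs et
al.~\cite[Theorem~3.12]{GHJZ} treats time as a further input of the network: it
approximates the linearly interpolated Euler scheme of a perturbed differential
equation on all of $[0,T]\times\R^d$. Its a posteriori version
\cite[Proposition~3.10]{GHJZ} underlies the space-time approximation of
Kolmogorov equations in Hornung et al.~\cite{HJS}, and Ackermann et
al.~\cite[Section~4]{AJKP} use a construction of the same kind for semilinear
heat equations. Theorem~\ref{thm:main} below is \cite[Theorem~3.12]{GHJZ} with
unchanged hypotheses and conclusions, and our purpose is to give it a simple
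proof. The following special case shows what this proof yields. In it $\ANNs$ is
the set of ANNs, $\cR(\Phi)$ is the function which $\Phi\in\ANNs$ computes with
the rectifier activation, $\cP(\Phi)$ is the number of its parameters, and
$\|\cdot\|$ is the Euclidean norm (cf.\ Definition~\ref{def:ANN}).

\begin{theorem}
\label{thm:intro}
Let $\fC,T,\fd\in(0,\infty)$. For every $d\in\N$ let $\Phi_d\in\ANNs$ satisfy
$\cR(\Phi_d)\in C(\R^d,\R^d)$, $\cP(\Phi_d)\le\fC d^{\fd}$, and
$\|(\cR(\Phi_d))(x)\|\le\fC(1+\|x\|)$ for all $x\in\R^d$. For $d,N\in\N$,
$x\in\R^d$ let $Y^{d,N}_{0,x}=x$ and
\begin{equation}
Y^{d,N}_{t,x}=Y^{d,N}_{nT/N,x}
+\big(t-\tfrac{nT}{N}\big)(\cR(\Phi_d))\big(Y^{d,N}_{nT/N,x}\big)
\end{equation}
for all $n\in\{0,\dots,N-1\}$, $t\in[\frac{nT}{N},\frac{(n+1)T}{N}]$. Then there
is $C\in\R$ such that for all $d,N\in\N$, $\eps\in(0,1]$ some $\Psi\in\ANNs$
satisfies
\begin{enumerate}[(i)]
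\item $\cR(\Psi)\in C(\R^{d+1},\R^d)$,
\item $\|Y^{d,N}_{t,x}-(\cR(\Psi))(t,x)\|\le C\eps(1+\|x\|^2)$ for all
$t\in[0,T]$, $x\in\R^d$,
\item $\|(\cR(\Psi))(t,x)\|\le C(1+\|x\|)$ for all $t\in[0,T]$, $x\in\R^d$, and
\item $\cP(\Psi)\le Cd^{3\fd}N(1+|\ln(\eps)|)$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:intro} is the case $y=0$ of Corollary~\ref{cor:main}. For
comparison, the three bounds in \cite[Theorem~1.1]{GHJZ} are
$Cd^{1/2}N^{3/2}\eps(1+\|x\|^3)$, $Cd^{1/2}N(1+\|x\|^2)$, and
$Cd^{16+8\fd}N^6(1+|\ln(\eps)|^2)$.

We keep the starting point of \cite{GHJZ}: the interpolated scheme equals
$\sum_{n=0}^Nf_n(t)Y_{t_n}$ with hat functions $f_n$, and each product is
replaced by an ANN which vanishes whenever $f_n(t)$ does. The two long parts of
the original proof, which is the only proof known to us, are replaced as follows.

The first part is the product. In \cite[Subsections~3.1 and~3.2]{GHJZ} it is
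obtained by the method of Yarotsky~\cite{Yarotsky}. One computes the sawtooth
functions explicitly, interpolates the square function on $[0,1]$, extends to
$\R$ by a rescaling and separate estimates for small and large arguments,
polarizes, and passes to vectors. We instead iterate one layer
$(s,v,z)\mapsto(s',v',z')$ which at least halves $\|v\|$ and changes $z+sv$ by
at most $\frac{\eps}{4}\|v\|^2$. After about $\log_2(\eps^{-1})$ steps the
product has moved into $z$. Both inequalities hold for every $v\in\R^d$, so
large arguments need no separate treatment.

The second part is the assembly. In \cite{GHJZ} each $Y_{t_n}$ is computed by a
network of its own. These $N+1$ networks have in general different depths, and
they are extended, parallelized, and summed with the calculus of
\cite[Section~2]{GHJZ}. We run the Euler scheme once and add the $n$-th product
to a running sum as soon as $Y_{t_n}$ is available. The result is one chain of
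layers, whose size is bounded through its depth and width. This chain is in
general deeper than the network in \cite{GHJZ}, but the theorem does not
restrict the depth.

Both ingredients have precursors. Multiplication by signed shift-and-add steps
which preserve a quantity of the form $z+sv$ is the linear mode of the CORDIC
algorithm of Volder~\cite{Volder} and Walther~\cite{Walther}. Iterating the tent
map in deep ANNs is due to Telgarsky~\cite{Telgarsky}. ANNs which multiply
bounded numbers without passing through squares appear in Safran \&
Shamir~\cite{SafranShamir}, who extract binary digits and imitate long
multiplication (cf.\ also Liang \& Srikant~\cite{LiangSrikant}), and in
Huybrechs~\cite[Subsection~5.4]{Huybrechs}, who folds the unit square. These are
the closest relatives of Lemma~\ref{lem:step}; we have not met its layer or its
global quadratic estimate elsewhere. Running sums are the collation channels of
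Daubechies et al.~\cite{DDFHP}, and Mukhammadiev \& Salimova~\cite{MS} use them
to represent multilevel Picard approximations by residual networks. For Euler
schemes as residual networks see, e.g., M\"uller~\cite{Mueller} and Baggenstos
\& Salimova~\cite{BS}. None of the cited results is used in our proofs.

Section~\ref{sec:calculus} fixes the notation and proves the one lemma on ANNs
which we need. Subsection~\ref{subsec:products} constructs the approximate
product, and Subsection~\ref{subsec:Euler} inserts it into the Euler scheme and
proves Theorem~\ref{thm:main}.

\section{A minimal artificial neural network (ANN) calculus}
\label{sec:calculus}

Everything in this section is standard. Definition~\ref{def:ANN} is the
rectifier case of \cite[Definitions~2.1--2.3]{GHJZ} and goes back to Petersen \&
Voigtlaender~\cite{PV}. For the constructions in Lemma~\ref{lem:calculus}
compare \cite{PV}, Jentzen et al.~\cite{JSW}, and
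\cite[Proposition~2.6 and Lemma~2.27]{GHJZ}.

\subsection{ANNs with prescribed depth and width}

\begin{definition}[ANNs and their realizations]
\label{def:ANN}
Let $a(r)=\max\{r,0\}$ for $r\in\R$ and let $a$ act on vectors componentwise.
The set $\ANNs$ consists of all tuples $\Phi=((W_1,B_1),\dots,(W_L,B_L))$ with
$L,l_0,\dots,l_L\in\N$, $W_j\in\R^{l_j\times l_{j-1}}$, and $B_j\in\R^{l_j}$.
For such a tuple we write $A_j(\xi)=W_j\xi+B_j$ and set
\begin{equation}
\label{eq:realization}
\cR(\Phi)=A_L\circ a\circ A_{L-1}\circ\dots\circ a\circ A_1
\in C(\R^{l_0},\R^{l_L}),
\end{equation}
$\cH(\Phi)=L-1$, and $\cP(\Phi)=\sum_{j=1}^Ll_j(l_{j-1}+1)$. We call
$l_1,\dots,l_{L-1}$ the hidden widths of $\Phi$.
\end{definition}

\begin{definition}[Depth-width classes]
\label{def:classes}
For $H\in\N_0$, $w\in\N$ let $\cF_{H,w}$ be the set of the functions $\cR(\Phi)$
for which $\cH(\Phi)=H$ and no hidden width of $\Phi$ exceeds $w$.
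\end{definition}

The input and output dimensions are not restricted here. In particular,
$\cF_{0,w}$ is the set of all affine maps. We use without further mention that
$\cF_{H,w}$ increases with $w$.

\subsection{Compositions and skip connections for ANNs}

\begin{lemma}
\label{lem:calculus}
Let $H,K\in\N_0$, $k,l,w\in\N$ and let $f\colon\R^k\to\R^l$ belong to
$\cF_{H,w}$ (cf.\ Definition~\ref{def:classes}). Then
\begin{enumerate}[(i)]
\item\label{calc:comp} every $g\in\cF_{K,w}$ with domain $\R^l$ satisfies
$g\circ f\in\cF_{H+K,w}$,
\item\label{calc:skip} if $k=l$, then $\id+f\in\cF_{H,w+2k}$, and
\item\label{calc:count} if $k,l\le w$, then $f=\cR(\Phi)$ for some
$\Phi\in\ANNs$ with $\cP(\Phi)\le(H+1)w(w+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:calculus}]
Write $f$ as in \eqref{eq:realization} with $L=H+1$ and hidden widths at most
$w$. For item~\eqref{calc:comp} merge $A_L$ with the first affine map of $g$.
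Item~\eqref{calc:skip} is clear if $L=1$. If $L>1$, replace $A_1$, the maps
$A_j$ with $1<j<L$, and $A_L$, respectively, by
\[
\xi\mapsto(A_1(\xi),\xi,-\xi),\quad
(\eta,\alpha,\beta)\mapsto(A_j(\eta),\alpha,\beta),\quad
(\eta,\alpha,\beta)\mapsto A_L(\eta)+\alpha-\beta.
\]
Since $a\circ a=a$, the new network computes
$f(\xi)+a(\xi)-a(-\xi)=f(\xi)+\xi$. Item~\eqref{calc:count} holds because each
of the $H+1$ terms $l_j(l_{j-1}+1)$ is at most $w(w+1)$.
\end{proof}

\section{ANN approximation results}
\label{sec:approx}

Here we prove Theorem~\ref{thm:main}. The hat function representation in
Proposition~\ref{prop:posteriori} is that of \cite[Lemmas~3.8 and~3.9]{GHJZ},
and Lemma~\ref{lem:gronwall} is the usual discrete Gronwall estimate
(cf.\ \cite[Lemma~3.11]{GHJZ}). The proof departs from \cite{GHJZ} in
Subsection~\ref{subsec:products} and in the network \eqref{eq:chain}.

\subsection{ANN approximations for scalar-vector products}
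\label{subsec:products}

\subsubsection{ANN representations for one shift-and-add step}

With $s'=2|s|-1$ and $v'=\frac12\sgn(s)v$ one has $sv=v'+s'v'$. An ANN cannot
compute this $v'$, which is discontinuous at $s=0$. We therefore clip the
components of $v$ at the level $|s|/\eps$. This has an effect only where $|s|$
is small compared to $\|v\|$, and there the product is small too.

\begin{lemma}
\label{lem:step}
Let $d\in\N$, $\eps\in(0,1]$ and define $S\colon\R^{1+2d}\to\R^{1+2d}$ by
$S(s,v,z)=(s',v',z')$, where for $s\in\R$, $v,z\in\R^d$, $i\in\{1,\dots,d\}$
\begin{equation}
\label{eq:step}
s'=2|s|-1,\qquad
v_i'=\tfrac14\big(|v_i+\tfrac{s}{\eps}|-|v_i-\tfrac{s}{\eps}|\big),\qquad
z'=z+v'.
\end{equation}
Then $S\in\cF_{1,8d}$, and all $s\in[-1,1]$, $v,z\in\R^d$ satisfy
\begin{equation}
\label{eq:invariant}
|s'|\le1,\qquad\|v'\|\le\tfrac12\|v\|,\qquad
\|(z+sv)-(z'+s'v')\|\le\tfrac{\eps}{4}\|v\|^2.
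\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
As $|r|=a(r)+a(-r)$ and $r=a(r)-a(-r)$, the map $S$ is an affine function of the
$6d+2\le8d$ neurons $a(\pm s)$, $a(\pm v_i\pm s/\eps)$, $a(\pm z_i)$. Hence
$S\in\cF_{1,8d}$. The first inequality in \eqref{eq:invariant} is clear. The
identity
$|\alpha+\beta|-|\alpha-\beta|=2\sgn(\alpha\beta)\min\{|\alpha|,|\beta|\}$ gives
\begin{equation}
\label{eq:clip}
v_i'=\tfrac12\sgn(sv_i)\min\{|v_i|,|s|/\eps\},
\end{equation}
and with it the second. Finally, $z'+s'v'=z+2|s|v'$. By \eqref{eq:clip}, the
$i$-th component of $(z+sv)-(z'+s'v')$ therefore has the absolute value
\begin{equation}
\big|sv_i-2|s|v_i'\big|=|s|\max\{|v_i|-|s|/\eps,0\}
\le\max_{r\in\R}\,r\,(|v_i|-r/\eps)=\tfrac{\eps}{4}v_i^2.
\end{equation}
Summing over $i$ proves the third inequality, since the Euclidean norm is at
most the $\ell^1$-norm.
\end{proof}

\subsubsection{ANN approximations through iterated shift-and-add steps}

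\begin{prop}
\label{prop:product}
Let $d\in\N$, $\eps\in(0,1]$, $m=\lceil\log_2(\eps^{-1})\rceil+1$. Then there is
a function $M\colon\R\times\R^d\to\R^d$ in $\cF_{m,8d}$ such that all
$s\in[-1,1]$, $v\in\R^d$ satisfy
\begin{enumerate}[(i)]
\item\label{prod:zero} $M(0,v)=0$,
\item\label{prod:growth} $\|M(s,v)\|\le\|v\|$, and
\item\label{prod:error} $\|sv-M(s,v)\|\le\eps\max\{1,\|v\|^2\}$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
Let $(s^{(k)},v^{(k)},z^{(k)})$ be the $k$-th iterate of $(s,v,0)$ under the map
$S$ of Lemma~\ref{lem:step} and set
\begin{equation}
M(s,v)=z^{(m)}=v^{(1)}+\dots+v^{(m)}.
\end{equation}
Item~\eqref{calc:comp} in Lemma~\ref{lem:calculus} shows that $M\in\cF_{m,8d}$.
By \eqref{eq:invariant} we have $|s^{(k)}|\le1$ and
$\|v^{(k)}\|\le2^{-k}\|v\|$ for all $k$, which gives item~\eqref{prod:growth}.
If $s=0$, then $v^{(1)}=0$, hence $v^{(k)}=0$ for all $k\ge1$, which gives
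item~\eqref{prod:zero}. The quantity $z^{(k)}+s^{(k)}v^{(k)}$ equals $sv$ for
$k=0$, and \eqref{eq:invariant} bounds its increments. Thus
\begin{equation}
\|sv-z^{(m)}\|
\le\|s^{(m)}v^{(m)}\|+\frac{\eps}{4}\sum_{k=0}^{m-1}4^{-k}\|v\|^2
\le\frac{\eps}{2}\|v\|+\frac{\eps}{3}\|v\|^2,
\end{equation}
which gives item~\eqref{prod:error}.
\end{proof}

\subsection{Space-time ANN approximations for Euler schemes}
\label{subsec:Euler}

\begin{setting}
\label{setting}
Let $N,d\in\N$, $T\in(0,\infty)$, $\eps\in(0,1]$, let $t_n=\frac{nT}{N}$ for
$n\in\{0,\dots,N\}$, and let $\Phi\in\ANNs$ satisfy
$\mu:=\cR(\Phi)\in C(\R^d,\R^d)$. For $x\in\R^d$,
$y=(y_1,\dots,y_N)\in(\R^d)^N$ define $Y^{x,y}\colon[0,T]\to\R^d$ by
$Y^{x,y}_0=x$ and
\begin{equation}
\label{eq:Euler}
Y^{x,y}_t=Y^{x,y}_{t_n}
+\big(\tfrac{tN}{T}-n\big)\big[\tfrac TN\mu(Y^{x,y}_{t_n})+y_{n+1}\big]
\end{equation}
for all $n\in\{0,\dots,N-1\}$, $t\in[t_n,t_{n+1}]$.
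\end{setting}

\subsubsection{A posteriori error estimates}

\begin{prop}
\label{prop:posteriori}
Assume Setting~\ref{setting}. Then there are $\Psi_y\in\ANNs$, $y\in(\R^d)^N$,
such that for all $x\in\R^d$, $y,\tilde y\in(\R^d)^N$
\begin{enumerate}[(i)]
\item\label{post:real} $\cR(\Psi_y)\in C(\R^{d+1},\R^d)$,
\item\label{post:error} all $n\in\{0,\dots,N-1\}$, $t\in[t_n,t_{n+1}]$ satisfy
\[
\|Y^{x,y}_t-(\cR(\Psi_y))(t,x)\|
\le\eps\big(\max\{1,\|Y^{x,y}_{t_n}\|^2\}+\max\{1,\|Y^{x,y}_{t_{n+1}}\|^2\}\big),
\]
\item\label{post:growth} all $n\in\{0,\dots,N-1\}$, $t\in[t_n,t_{n+1}]$ satisfy
\[
\|(\cR(\Psi_y))(t,x)\|\le\|Y^{x,y}_{t_n}\|+\|Y^{x,y}_{t_{n+1}}\|,
\]
\item\label{post:size}
$\cP(\Psi_y)\le56N[\cP(\Phi)]^2\big[\cH(\Phi)+2\log_2(\eps^{-1})+7\big]$,
\item\label{post:cont} for every $t\in[0,T]$ the map
$(\R^d)^N\ni\eta\mapsto(\cR(\Psi_\eta))(t,x)\in\R^d$ is continuous, and
\item\label{post:adapt} if $n\in\{0,\dots,N\}$, $t\in[0,t_n]$, and
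$y_k=\tilde y_k$ for $1\le k\le n$, then
$(\cR(\Psi_y))(t,x)=(\cR(\Psi_{\tilde y}))(t,x)$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:posteriori}]
\emph{The network.} Take $m$ and $M$ from Proposition~\ref{prop:product}. For
$n\in\{0,\dots,N\}$, $t\in\R$, and $\tau=\frac{tN}{T}-n$ let
\begin{equation}
\label{eq:hat}
f_n(t)=\max\{1-|\tau|,0\}=a(\tau+1)-2a(\tau)+a(\tau-1)\in[0,1].
\end{equation}
Given $y$, define for $(t,u,z)\in\R\times\R^d\times\R^d$
\begin{align*}
E_n(t,u,z)&=\big(t,\;u+\tfrac TN\mu(u)+y_n,\;z\big),&&1\le n\le N,\\
G_n(t,u,z)&=\big(t,\;u,\;z+M(f_n(t),u)\big),&&0\le n\le N,
\end{align*}
let $\iota(t,x)=(t,x,0)$ and $\pi(t,u,z)=z$, and set
\begin{equation}
\label{eq:chain}
F_y=\pi\circ G_N\circ E_N\circ\dots\circ G_1\circ E_1\circ G_0\circ\iota .
\end{equation}
On the input $(t,x)$, the middle component equals $Y^{x,y}_{t_k}$ when $G_k$ is
applied, by \eqref{eq:Euler}. Hence
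\begin{equation}
\label{eq:formula}
F_y(t,x)=\sum_{k=0}^NM\big(f_k(t),Y^{x,y}_{t_k}\big).
\end{equation}

\emph{Its size.} Let $p=\cP(\Phi)$ and $H=\cH(\Phi)$. Each term
$l_j(l_{j-1}+1)$ of $p$ is at least $2l_j$, so $\mu\in\cF_{H,p}$ and $2d\le p$.
By \eqref{eq:hat} and $u=a(u)-a(-u)$, the map $(t,u,z)\mapsto(f_n(t),u)$ lies in
$\cF_{1,2d+3}$. As $2d+3\le8d\le4p$, item~\eqref{calc:comp} in
Lemma~\ref{lem:calculus} shows that $G_n-\id\in\cF_{m+1,4p}$ and
$E_n-\id\in\cF_{H,4p}$. As $2(2d+1)\le3p$, item~\eqref{calc:skip} there gives
$G_n\in\cF_{m+1,7p}$ and $E_n\in\cF_{H,7p}$. Consequently
$F_y\in\cF_{(N+1)(m+1)+NH,\,7p}$, and item~\eqref{calc:count} there provides
$\Psi_y\in\ANNs$ with $\cR(\Psi_y)=F_y$ and
\begin{equation}
\cP(\Psi_y)\le\big[(N+1)(m+1)+NH+1\big]\,7p\,(7p+1)\le56Np^2(H+2m+3).
\end{equation}
Since $m\le\log_2(\eps^{-1})+2$, this proves items~\eqref{post:real}
and~\eqref{post:size}.

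\emph{Its values.} Let $t\in[t_n,t_{n+1}]$. Then
$f_{n+1}(t)=\frac{tN}{T}-n=1-f_n(t)$, and all other $f_k(t)$ vanish. From
\eqref{eq:Euler}, \eqref{eq:formula}, and $M(0,\cdot)=0$ we get
\begin{equation}
Y^{x,y}_t=\sum_{k=n}^{n+1}f_k(t)\,Y^{x,y}_{t_k}
\qquad\text{and}\qquad
F_y(t,x)=\sum_{k=n}^{n+1}M\big(f_k(t),Y^{x,y}_{t_k}\big).
\end{equation}
Items~\eqref{post:error} and~\eqref{post:growth} thus follow from
Proposition~\ref{prop:product}. By induction, $Y^{x,y}_{t_k}$ is a continuous
function of $(x,y_1,\dots,y_k)$ alone. So \eqref{eq:formula} proves
item~\eqref{post:cont}. It also proves item~\eqref{post:adapt}, because for
$t\le t_n$ its terms with $k>n$ vanish.
\end{proof}

\subsubsection{A priori bounds for Euler schemes}

\begin{lemma}
\label{lem:gronwall}
Assume Setting~\ref{setting} and let $\fC\in[0,\infty)$ satisfy
$\|\mu(x)\|\le\fC(1+\|x\|)$ for all $x\in\R^d$. Then all $n\in\{0,\dots,N\}$,
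$x\in\R^d$, $y\in(\R^d)^N$ satisfy
\begin{equation}
\label{eq:g}
\|Y^{x,y}_{t_n}\|\le g_n(x,y):=
\bigg(\|x\|+\fC t_n+\max_{0\le j\le n}\Big\|\sum_{k=1}^jy_k\Big\|\bigg)
\exp(\fC t_n).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gronwall}]
Fix $n,x,y$, let $\alpha$ be the large bracket in \eqref{eq:g}, and let
$c=\fC T/N$. For $0\le j\le n$, summing \eqref{eq:Euler} over the first $j$
steps gives
\[
\|Y^{x,y}_{t_j}\|
=\Big\|x+\frac TN\sum_{k=0}^{j-1}\mu(Y^{x,y}_{t_k})+\sum_{k=1}^jy_k\Big\|
\le\alpha+c\sum_{k=0}^{j-1}\|Y^{x,y}_{t_k}\|.
\]
As $1+c\sum_{k=0}^{j-1}(1+c)^k=(1+c)^j$, induction on $j$ yields
$\|Y^{x,y}_{t_j}\|\le\alpha(1+c)^j\le\alpha\exp(\fC t_j)$. Take $j=n$.
\end{proof}

\subsubsection{A priori error estimates}

\begin{theorem}[{Grohs et al.~\cite[Theorem~3.12]{GHJZ}}]
\label{thm:main}
Assume Setting~\ref{setting}, let $\fC\in[0,\infty)$ satisfy
$\|\mu(x)\|\le\fC(1+\|x\|)$ for all $x\in\R^d$, let $g_n$ be as in \eqref{eq:g},
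let $q\in(2,\infty)$, and let
\begin{equation}
\fD=\tfrac{720q}{q-2}\big[\log_2(\eps^{-1})+q+1\big]-504.
\end{equation}
Then there are $\Psi_y\in\ANNs$, $y\in(\R^d)^N$, such that for all $x\in\R^d$,
$y,\tilde y\in(\R^d)^N$
\begin{enumerate}[(i)]
\item\label{main:real} $\cR(\Psi_y)\in C(\R^{d+1},\R^d)$,
\item\label{main:error} all $n\in\{0,\dots,N-1\}$, $t\in[t_n,t_{n+1}]$ satisfy
\[
\|Y^{x,y}_t-(\cR(\Psi_y))(t,x)\|
\le\eps\big(2\sqrt d+(g_n(x,y))^q+(g_{n+1}(x,y))^q\big),
\]
\item\label{main:growth} all $n\in\{0,\dots,N-1\}$, $t\in[t_n,t_{n+1}]$ satisfy
\[
\|(\cR(\Psi_y))(t,x)\|\le6\sqrt d+2\big((g_n(x,y))^2+(g_{n+1}(x,y))^2\big),
\]
\item\label{main:size}
$\cP(\Psi_y)\le\frac92N^6d^{16}
\big[2\cH(\Phi)+\fD+\big(30+6\cH(\Phi)+[4+\cP(\Phi)]^2\big)^2\big]^2$,
\item\label{main:cont} for every $t\in[0,T]$ the map
$(\R^d)^N\ni\eta\mapsto(\cR(\Psi_\eta))(t,x)\in\R^d$ is continuous, and
\item\label{main:adapt} if $n\in\{0,\dots,N\}$, $t\in[0,t_n]$, and
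$y_k=\tilde y_k$ for $1\le k\le n$, then
$(\cR(\Psi_y))(t,x)=(\cR(\Psi_{\tilde y}))(t,x)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The networks of Proposition~\ref{prop:posteriori} satisfy
items~\eqref{main:real}, \eqref{main:cont}, and~\eqref{main:adapt}. They satisfy
items~\eqref{main:error} and~\eqref{main:growth} by Lemma~\ref{lem:gronwall},
since $\max\{1,r^2\}\le1+r^q$ and $r\le1+r^2$ for all $r\ge0$. For
item~\eqref{main:size} let $A=2\cH(\Phi)+\fD$ and
$B=(30+6\cH(\Phi)+[4+\cP(\Phi)]^2)^2$. As
$\fD\ge720[\log_2(\eps^{-1})+3]-504$, we have
\[
A\ge\cH(\Phi)+2\log_2(\eps^{-1})+7
\qquad\text{and}\qquad
B\ge[4+\cP(\Phi)]^4\ge16[\cP(\Phi)]^2.
\]
Item~\eqref{post:size} in Proposition~\ref{prop:posteriori} therefore gives
\begin{equation}
\label{eq:final}
\cP(\Psi_y)\le4NAB\le N(A+B)^2\le\tfrac92N^6d^{16}(A+B)^2,
\end{equation}
which is item~\eqref{main:size}.
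\end{proof}

Without Lemma~\ref{lem:gronwall} the same lines prove the a posteriori version
\cite[Proposition~3.10]{GHJZ}, whose parameter bound is at least
$\frac92N^2(A+B)^2$. We close with the form of the result for a sequence of
dimensions.

\begin{cor}
\label{cor:main}
Let $\fC,T,\fd\in(0,\infty)$, $c=(1+\fC T)\exp(\fC T)$, and
$C=\max\{6c^2,448\,\fC^3\}$. Assume Setting~\ref{setting} with
$\cP(\Phi)\le\fC d^{\fd}$ and $\|\mu(x)\|\le\fC(1+\|x\|)$ for all $x\in\R^d$.
Then the networks of Proposition~\ref{prop:posteriori} satisfy for all
$t\in[0,T]$, $x\in\R^d$, $y\in(\R^d)^N$
\begin{enumerate}[(i)]
\item\label{cor:error}
$\|Y^{x,y}_t-(\cR(\Psi_y))(t,x)\|\le C\eps(1+\|x\|^2+N\|y\|^2)$,
\item\label{cor:growth}
$\|(\cR(\Psi_y))(t,x)\|\le C(1+\|x\|+N^{1/2}\|y\|)$, and
\item\label{cor:size} $\cP(\Psi_y)\le Cd^{3\fd}N(1+|\ln(\eps)|)$.
\end{enumerate}
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
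Let $\rho=c(1+\|x\|+N^{1/2}\|y\|)\ge1$. The Cauchy--Schwarz inequality gives
$g_n(x,y)\le\rho$ for all $n$ and $\rho^2\le3c^2(1+\|x\|^2+N\|y\|^2)$. By
Proposition~\ref{prop:posteriori} and Lemma~\ref{lem:gronwall}, the left-hand
sides in items~\eqref{cor:error} and~\eqref{cor:growth} are at most
$2\eps\rho^2$ and $2\rho$, which proves these items. Since
$\cH(\Phi)\le\cP(\Phi)$, we have
$\cH(\Phi)+2\log_2(\eps^{-1})+7\le8\cP(\Phi)(1+|\ln(\eps)|)$. So
item~\eqref{post:size} in Proposition~\ref{prop:posteriori} proves
item~\eqref{cor:size}.
\end{proof}

As $r\le1+r^2$ and $r^2\le1+r^3$ for all $r\ge0$, these bounds imply those of
\cite[Theorem~1.1 and Corollary~3.13]{GHJZ} after enlarging $C$.

\end{document}
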